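# Universality and Collapse Results for Quasi-Additive Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-additive algorithms of Grove, Littlestone and Schuurmans, which include Perceptron, the $p$-norm Perceptrons and Winnow, differ only in a scalar link function $f$. We ask how much $f$ matters when each algorithm is given the features that suit it best, and we answer this for every continuous, strictly increasing $f$.

On correctly labeled examples, every non-polynomial link learns every finite concept class with exactly the optimal mistake bound, the Littlestone dimension $d$. Every polynomial link needs $N^{1-\epsilon-o(1)}$ mistakes, under all features, on some classes of bounded dimension over $N$ points.

On averages of noisy examples, which the usual gap-based bounds tolerate, the dividing line is the *quasisymmetry* condition of Beurling and Ahlfors. A link that violates it learns every class with $O(d)$ updates. A link that satisfies it is polynomially equivalent to a kernel Perceptron. Thus Winnow is universal, while no $p$-norm Perceptron is.

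**Keywords:** Winnow, Perceptron, mistake bounds, Littlestone dimension, margin complexity, quasisymmetric maps

## 1. Introduction

A quasi-additive algorithm keeps a vector $\mathbf z$, predicts with the weights $w_i=f(z_i)$, and adds the signed example to $\mathbf z$ after each mistake. Grove, Littlestone and Schuurmans (2001), hereafter GLS, proved that these algorithms converge for a wide range of links $f$. They also introduced the $p$-norm Perceptrons, which pass from Perceptron to Winnow as $p$ grows.

The bounds of GLS compare links on a fixed representation of the data. But linear learners are usually run on features chosen for the task, and a good choice might make up for a poor link. This suggests a question that does not seem to have been asked: *if the features may be chosen freely, does the link matter at all?*

We show that it does, and that there are three kinds of link. In the table, $d$ is the mistake bound of the best unrestricted deterministic learner, and the noise rate is a constant.

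| Link | Examples | Single examples | Noisy batches |
|---|---|---|---|
| Polynomial | Perceptron; even $p$ | no bound in terms of $d$ | needs a Euclidean margin |
| Other quasisymmetric | all other $p$ | exactly $d$ | needs a Euclidean margin |
| Not quasisymmetric | Weighted Majority; Balanced Winnow; $\tanh$ | exactly $d$ | $\Theta(d)$ |

The negative entries concern the actual number of updates, under all features, learning rates and initial vectors. We do not assume that the algorithm is analyzed through a norm or a measure of progress. The main technical step is to extract a Euclidean margin from the sole fact that the algorithm stops updating.

Section 2 states the results. Section 3 treats single examples, and Sections 4 and 5 treat batches. In Section 6 we find the dividing line for odd links started at $\mathbf z=\mathbf 0$, which turns out to be different. Sections 7–9 discuss related work and open questions, and conclude.

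## 2. Encodings and the two models

A *link* is a continuous, strictly increasing function $f:\mathbb R\to\mathbb R$. Let $X$ be a set of $N$ points and let $C\subseteq\{\pm1\}^X$ contain at least two concepts. The Littlestone dimension $d=d(C)\ge1$ equals the best mistake bound of a deterministic learner for $C$ (Littlestone, 1988).

An *encoding* is a finite list of *features* $(b_i,\phi_i)\in\mathbb R\times\mathbb R^X$, with repetitions allowed. It may depend on $C$ but not on the target. The point $x$ is presented as $(\phi_i(x))_i$, and $z_i$ starts at $b_i$. The learning rate is absorbed into the $\phi_i$.

Let $e_x$ be the coordinate vectors of $\mathbb R^X$. The *state* $s$ is the sum of $ye_x$ over the mistakes $(x,y)$ so far. The prediction on $x$ is the sign of $W_x(s)$, where
$$W(s)=\sum_i f(b_i+\phi_i\cdot s)\,\phi_i .$$
As in GLS, $\operatorname{sign}(0)=1$. Let $m_f(C)$ be the least worst-case number of mistakes, over all encodings, on sequences labeled by a concept in $C$.

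In the second model, fix $0<\nu<1/2$. A *batch* for the target $c$ is a distribution on labeled points in which wrong labels have mass at most $\nu$. The algorithm receives the average signed example. Thus, with $v=\mathbb E[ye_x]$, it replaces $s$ by $s+v$ whenever $W(s)\cdot v\le0$. The possible vectors $v$ form the set
$$V_c=(1-\nu)P_c+\nu B,$$
where $P_c$ is the convex hull of the vectors $c(x)e_x$ and $B$ is the unit ball of $\|\cdot\|_1$. Let $r_f(C,\nu)$ be the least worst-case number of updates over all encodings. Single examples are batches, so $r_f(C,\nu)\ge d$.

This model captures a property shared by all bounds stated in terms of a norm and a gap. Averaging does not increase the largest norm of an example. If a target vector has gap $\delta$, and its inner products with the instances are at most $\beta$ in absolute value, then batches with $\nu\le\delta/(4\beta)$ have gap at least $\delta/2$. So a lower bound on $r_f$ limits every guarantee of the kind proved by GLS.

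The *Euclidean margin* $\gamma(C)$ is the largest $\gamma$ for which there are vectors $u_c,\psi(x)$ in a Euclidean unit ball with $c(x)\langle u_c,\psi(x)\rangle\ge\gamma$ for all $c$ and $x$. A link is *quasisymmetric* if, for some $\rho\ge1$,
$$\frac1\rho\le\frac{f(z+t)-f(z)}{f(z)-f(z-t)}\le\rho\qquad(z\in\mathbb R,\ t>0).\tag{1}$$

**Theorem 2.1.**

(a) *If $f$ is not a polynomial, then $m_f(C)=d(C)$ for every $C$.*

(b) *Let $f$ be a polynomial of degree $k$ and let $0<\epsilon<1$. For all large $N$ there is a class on $N$ points with*
$$d(C)\le\frac{2(k+3)}\epsilon+1\qquad\text{and}\qquad m_f(C)\ge\frac{N^{1-\epsilon}}{3\ln N}.$$

**Theorem 2.2.**

(a) *If $f$ is not quasisymmetric, then $r_f(C,\nu)=O\big(d/(1-2\nu)^2\big)$, with an absolute constant.*

(b) *If $f$ is quasisymmetric, there is $A=A(\rho)>0$ such that $r_f(C,\nu)\ge\frac\nu3\,\gamma(C)^{-1/A}$ for all $C$ and $\nu$.*

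(c) *For every link, $r_f(C,\nu)\le8/\gamma(C)^2$ whenever $\nu\le\gamma(C)/4$.*

By (b) and (c), for a quasisymmetric link the quantity $\inf_\nu r_f(C,\nu)/\nu$ is polynomially related to $1/\gamma(C)$. In this sense all such links are equivalent to Perceptron.

The $p$-norm link $\operatorname{sign}(z)|z|^{p-1}$ satisfies (1), because the ratio is a positive continuous function of $z/t$ that tends to 1 at $\pm\infty$. Polynomial links satisfy (1) because $\int_0^1|P|$ and $\int_{-1}^0|P|$ are equivalent norms on polynomials of bounded degree. The links $e^z$, $\sinh z$ and $\tanh z$ violate it along $z=t\to\infty$.

**Corollary 2.3.** *Let $C$ be the lines of a projective plane of order $Q$, and fix $\nu$. Suitably encoded, Weighted Majority and Balanced Winnow make $O(1)$ updates on batches. Every $p$-norm Perceptron makes $Q^{\Omega_p(1)}$ updates in the worst case, under every encoding.*

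**Proof:** Two points determine a line, so $d\le2$. Subtract $(Q+1)/N$ from each entry of the incidence matrix. The resulting matrix has the signs of $C$, spectral norm $\sqrt Q$, and absolute entry sum $2(Q+1)Q^2$. Pairing it with the matrix $\langle u_c,\psi(x)\rangle$ gives $2\gamma(Q+1)Q^2\le N\sqrt Q$. Hence $\gamma(C)\le Q^{-1/2}$. □

## 3. Single examples

**Proof of Theorem 2.1(a):** We make the algorithm imitate Littlestone's optimal learner. Let $\Pi$ be the set of pairs $(s,x)$ with $s\in\{0,\pm1\}^X$ and $s_x=0$. A feature $(b,\phi)$ contributes to the scores the vector
$$\big(f(b+\phi\cdot s)\,\phi(x)\big)_{(s,x)\in\Pi}.$$

We first show that these vectors span $\mathbb R^\Pi$. If they do not, there are linear forms $\ell_s(\phi)=\sum_{x:s_x=0}\beta_{s,x}\phi(x)$, not all zero, such that
$$\sum_s f(b+\phi\cdot s)\,\ell_s(\phi)=0\quad\text{for all }b,\phi .$$
Convolving in $b$ shows that the same identity holds for any mollification $F$ of $f$.

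Fix $(s,x)$ with $\beta_{s,x}\ne0$, and put $L=3^N-1$. For each $s'\ne s$ choose a direction in $(b,\phi)$-space that is orthogonal to $(1,s')$ and has inner product 1 with $(1,s)$. Differentiating twice in that direction removes the term for $s'$. After all $2L$ differentiations we have
$$F^{(2L)}(b+\phi\cdot s)\,\ell_s(\phi)+K F^{(2L-1)}(b+\phi\cdot s)=0$$
for a constant $K$. Replacing $\phi$ by $\phi+e_x$ and subtracting gives $F^{(2L)}=0$. Thus $f$ is a locally uniform limit of polynomials of degree below $2L$. It is therefore a polynomial, a contradiction.

Let $C_s$ be the set of concepts that agree with $s$ on its support, and put $d(\emptyset)=-1$. For $(s,x)\in\Pi$ let $y(s,x)$ be a label $y$ that maximizes $d(C_{s+ye_x})$. If $C_s\neq\emptyset$, the opposite label leaves a class of dimension smaller than $d(C_s)$ (Littlestone, 1988). By the spanning property, some real combination of features has the strict sign $y(s,x)$ at every pair in $\Pi$. After perturbing and scaling, its coefficients are integers.

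Suppose $(b,\phi)$ has a negative coefficient $-n$. Add $n$ copies of each of the $2^N$ features obtained from it by changing signs of coordinates of $\phi$, including the unchanged feature. This cancels the negative coefficient. It changes no score on $\Pi$, since changing the sign of $\phi(x)$ negates the contribution to $(s,x)$. We now have an encoding.

Finally add many copies of $(0,e_x)$ and $(0,-e_x)$ for every $x$. Each such pair contributes $f(s_x)-f(-s_x)$ to $W_x(s)$ and nothing to the other scores. With enough copies, the algorithm predicts $s_x$ when $s_x\ne0$, and $y(s,x)$ otherwise. So the state stays in $\{0,\pm1\}^X$, the target stays in $C_s$, and each mistake lowers $d(C_s)$. □

**Proof of Theorem 2.1(b):** Put $\theta=N^{-\epsilon}\le1/2$. Draw $N^{k+2}$ concepts at random, each label being $+1$ independently with probability $\theta$.

Let $t=\lfloor(k+3)/\epsilon\rfloor+1$. The probability that some $t$ concepts share $t$ positive points is at most $N^{t(k+3-\epsilon t)}=o(1)$. Outside this event, consider the learner that predicts $-1$ except on points known to be positive. After $t$ mistakes fewer than $t$ candidates remain, and it can try them in turn. Hence $d(C)<2t$.

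Let $M=\lfloor\theta N/(2\ln(2N+1))\rfloor$, and let $\Sigma$ be the set of integer states with $\|s\|_1\le M$. Then $|\Sigma|\le(2N+1)^M\le e^{\theta N/2}$.

Under any encoding, each $W_x$ is a polynomial of degree at most $k$. So the scores are linear forms in at most $N(N+1)^k$ coefficients, however many features there are. A system of $n$ linear forms in $n'$ variables has at most $(2n+1)^{n'}$ sign patterns. The number of possible prediction tables on $\Sigma\times X$ is therefore $\exp(O(N^{k+1}\theta N))$.

If an encoding has mistake bound $M$, every concept must be its hypothesis at some state in $\Sigma$. For a fixed table, a random concept has this property with probability at most $|\Sigma|(1-\theta)^N\le e^{-\theta N/2}$. All the concepts have it with probability at most $\exp(-N^{k+2}\theta N/2)$. A union bound over tables gives $m_f(C)>M$ with probability $1-o(1)$. □

## 4. Links that are not quasisymmetric

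Several rescaled copies of a feature act like a single feature with a different link. Let $\mathcal F$ be the closure, under locally uniform convergence, of the finite sums
$$F(t)=\sum_j\pi_j\sigma_jf(b_j+\sigma_jt),\qquad\pi_j>0,\quad b_j,\sigma_j\in\mathbb R .$$
This is a convex cone of nondecreasing functions, and it is invariant under $F(t)\mapsto\sigma F(b+\sigma t)$. It contains all constants, since $\pm f(b\pm\sigma t)\to\pm f(b)$ as $\sigma\downarrow0$.

**Lemma 4.1.** *Let $F_1,\dots,F_J\in\mathcal F$ and $h_1,\dots,h_J\in\mathbb R^X$. On any bounded set of states, $\sum_jF_j(h_j\cdot s)h_j$ can be uniformly approximated by a positive multiple of the score function of an encoding.*

**Proof:** Approximate each $F_j$ by a finite sum with rational weights $\pi$, and clear denominators. Each term becomes a number of copies of the feature $(b,\sigma h_j)$. □

**Proof of Theorem 2.2(c):** The function $F(t)=\int_0^1f(b+t)\,db$ lies in $\mathcal F$ and has $F'(0)>0$. Letting $\sigma\downarrow0$ in $(F(\sigma t)-F(0))/\sigma$ shows that $\mathcal F$ contains the identity.

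Take an embedding $\psi$ of margin $\gamma$ and extend it linearly to $\mathbb R^X$. Apply Lemma 4.1 to its coordinate functions, so that on a large ball of states an update implies $\langle\psi(s),\psi(v)\rangle\le1/2$. Each update then increases $\|\psi(s)\|^2$ by at most 2, and increases $\langle u_c,\psi(s)\rangle$ by at least $\gamma/2$. After $m$ updates, $m\gamma/2\le\sqrt{2m}$. □

When (1) fails, $\mathcal F$ also contains arbitrarily steep functions.

**Lemma 4.2.** *Suppose $f$ is not quasisymmetric, and let $R,\varepsilon,\eta>0$. There is $\Psi\in\mathcal F$, positive on $[-R,R]$, such that $\Psi(t')\le\eta\Psi(t)$ whenever $t,t'\in[-R,R]$ and $t'\le t-2\varepsilon$.*

**Proof:** We first show that, for every $\eta'>0$, there is $F\in\mathcal F$ with
$$-\eta'\le F\le0\ \text{ on }[-2R,0],\qquad F(\varepsilon)=1.\tag{2}$$
Try positive multiples of $f(b+\sigma t)-f(b)$ and $f(b)-f(b-\sigma t)$, for $\sigma>0$. Suppose none works. Then lengthening any interval at either end, by the fraction $\varepsilon/(2R)$, multiplies the increment of $f$ over it by at most $1+1/\eta'$. Doing so $\lceil2R/\varepsilon\rceil$ times at least doubles the interval. This gives (1), a contradiction.

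Put $t_k=-R+k\varepsilon$ and start with $\Psi=1$. Suppose that $t_k<R$, that $\Psi(t_0)>0$, and that $\Psi(t_j)<\eta\Psi(t_{j+1})$ for $j<k$. Add $\eta^{-1}\Psi(t_k)F(t-t_k)$ to $\Psi$, with $F$ as in (2). For small $\eta'$ the earlier strict inequalities persist, and the one for $j=k$ now holds too. Continue until $t_k\ge R$. The lemma follows because $\Psi$ is nondecreasing and $[t',t]$ contains two consecutive grid points. □

**Proof of Theorem 2.2(a):** Put $\delta=1-2\nu$, so that $c\cdot v\ge\delta$ on $V_c$. GLS start from an algorithm and construct a measure of progress $H(s)-c\cdot s$. We first construct $H$, by a standard minimax argument, and then fit an encoding to it.

Define
$$\Phi_0(s)=\max_{c\in C}c\cdot s,\qquad\Phi_{t+1}(s)=\max_x\tfrac12\big[\Phi_t(s+e_x)+\Phi_t(s-e_x)\big].$$
By induction these functions are convex, nondecreasing in $t$, and satisfy $\Phi_t(s+s')\le\Phi_0(s)+\Phi_t(s')$.

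The number $\Phi_L(0)$ is the sequential Rademacher complexity of $C$. That is, it is the largest value of $\mathbb E\max_c\sum_{t\le L}\sigma_tc(x_t)$, where the $\sigma_t$ are independent random signs and $x_t$ may depend on the earlier signs. Alon et al. (2021) prove that it is $O(\sqrt{dL})$. So we can choose $L=O(d/\delta^2)$ with $\Phi_L(0)\le\delta L/8$.

Let $H=\frac1L\sum_{t<L}\Phi_t$. Then
$$H\ge\Phi_0,\qquad H(0)\le\delta L/8,\qquad H(s+v)+H(s-v)-2H(s)\le\delta/4\quad(v\in B).\tag{3}$$
For the last inequality, convexity in $v$ reduces it to $v=\pm e_x$. There the left side telescopes to at most $2(\Phi_L(s)-\Phi_0(s))/L\le2\Phi_L(0)/L$. Note also that $H(s)=\max_{j\le J}(h_j\cdot s-\theta_j)$ for finitely many $h_j\in[-1,1]^X$.

Put $\varepsilon=\delta/16$. Call a state $s$ *good* if a positive multiple of $W(s)$ is within $\varepsilon$, in the maximum norm, of a weighted average $\bar h$ with these two properties:

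- the averaged vectors lie in $[-1,1]^X$ and are slopes of affine minorants of $H$;
- all but $\varepsilon/2$ of the weight is on minorants whose value at $s$ is at least $H(s)-2\varepsilon$.

Let $v\in B$. The slope $h$ of a minorant of the latter kind satisfies $h\cdot v\ge H(s)-H(s-v)-2\varepsilon$. The other slopes satisfy this with 2 in place of $2\varepsilon$. An update at a good state has $\bar h\cdot v\le\varepsilon$, and hence $H(s)-H(s-v)\le4\varepsilon$. By (3),
$$H(s+v)-H(s)\le\delta/2.\tag{4}$$

Choose $R$ so that $|h_j\cdot s-\theta_j|\le R$ for all $j$ and all $s\in LB$. Take $\Psi$ from Lemma 4.2 with $\eta=\varepsilon/(2J)$. By Lemma 4.1, some encoding has a score function that, after scaling, is within $\varepsilon\Psi(-R)$ of
$$\sum_j\Psi(h_j\cdot s-\theta_j)\,h_j$$
on $LB$. Every state in $LB$ is then good. After $m\le L$ updates,
$$\delta m\le c\cdot s\le H(s)\le\delta L/8+\delta m/2 .$$
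So there are at most $L/4$ updates. □

## 5. Quasisymmetric links

We begin with a special case that shows where the kernel comes from. It gives Perceptron a dimension-free bound under the hypothesis that GLS use for the $p$-norm Perceptron.

**Proposition 5.1.** *Let $p>2$ and $1/p+1/q=1$. There is a single map from the unit ball of $\ell_p$ to that of $\ell_2$ under which any sample that has gap $\delta$, for a target with $\|u\|_q\le1$, acquires Euclidean margin $\Omega_p(\delta^{p/2})$. The exponent is optimal.*

**Proof:** Set $\psi_{ij}(x)=2^{j(p/2-1)}x_i$ if $2^j\le|x_i|<2^{j+1}$, and $\psi_{ij}(x)=0$ otherwise. Then $\|\psi(x)\|_2^2\le\|x\|_p^p$.

Put $\zeta_i=|u_i|^{q-1}$, so that $\sum_i\zeta_i^p\le1$. Let $U_{ij}=2^{-j(p/2-1)}u_i$ if $2^j\ge\delta\zeta_i/4$, and $U_{ij}=0$ otherwise. The product $\langle U,\psi(x)\rangle$ omits from $u\cdot x$ only terms with $|x_i|<\delta\zeta_i/2$, and these total at most $\delta/2$. Summing a geometric series gives $\|U\|_2^2\le(4/\delta)^{p-2}/(1-2^{2-p})$.

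For optimality, take as instances the rows of an $n\times n$ Hadamard matrix scaled by $n^{-1/p}$, and as targets the coordinate vectors. The gap is $n^{-1/p}$, and the spectral argument of Corollary 2.3 gives $\gamma\le n^{-1/2}$. □

In general we are given only a bound on the number of updates, with no norm and no target vector. The initial hypothesis is also arbitrary.

**Proof of Theorem 2.2(b):** Fix an encoding that makes at most $M$ updates, and let $T=2\lceil M/\nu\rceil\le3M/\nu$. We write $\lesssim$ for inequality up to a constant factor, and $\preceq$ for inequality up to a factor $T^{O(1)}$. All implied constants depend only on $\rho$. Our goal is $\gamma(C)\succeq1$.

Let $f_i(t)=f(b_i+t)-f(b_i)$ and $g_i(t)=\int_0^tf_i$. Condition (1) gives
$$|f_i(-t)|\le\rho|f_i(t)|,\qquad(1+1/\rho)|f_i(t)|\le|f_i(2t)|\le(1+\rho)|f_i(t)|.$$
Put $\alpha=\log_2(1+1/\rho)$ and $\kappa=\log_2(1+\rho)$, so that $0<\alpha\le1\le\kappa$. Iterating and integrating, we get for all real $\lambda$
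$$|f_i(\lambda t)|\lesssim\max(|\lambda|^\alpha,|\lambda|^\kappa)\,|f_i(t)|,\qquad g_i(\lambda t)\lesssim\max(|\lambda|^{1+\alpha},|\lambda|^{1+\kappa})\,g_i(t).\tag{5}$$
Also $tf_i(t)\le g_i(2t)\lesssim g_i(t)$.

The score function is the gradient of the convex function
$$G(s)=w_0\cdot s+D(s),\qquad\text{where }w_0=W(0),\quad D(s)=\sum_ig_i(\phi_i\cdot s)\ge0 .$$
Convexity and (5) give
$$D(\lambda s+\lambda's')\preceq D(s)+D(s')\qquad(|\lambda|,|\lambda'|\le T).\tag{6}$$
Set
$$\Lambda=\max_xD(e_x),\qquad\Omega=\|w_0\|_\infty,\qquad E(v)=D(v)+\max(0,w_0\cdot v).$$
We have $\Lambda>0$, since otherwise $W=0$ and the updates never stop. Fix a vector $y=\pm e_x$ with $w_0\cdot y=-\Omega$.

Call $c$ *easy* if $c(x)w_0(x)>\nu\Omega/2$ for all $x$. The single coordinate $w_0/\Omega$ gives these concepts margin $\nu/2$. In the first three claims, $c$ is a concept that is not easy and $v$ is any point of $(1-\nu)P_c$.

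*Claim 1.* $\Omega\preceq\varepsilon^\alpha\Lambda+E(v)/\varepsilon$ for $0<\varepsilon\le1/T$.

*Claim 2.* $\Lambda\preceq E(v)+\Omega$.

*Claim 3.* There are $s\in B$ and $\mu\in[0,1]$ with $c(x)\big(\partial_xD(s)+\mu w_0(x)\big)\succeq\Lambda+\Omega$ for all $x$.

*Claim 4.* There are Euclidean vectors $\psi(x)$ with $\|\psi(x)\|^2\lesssim\Lambda$ and the following property. For every $s\in B$ and $K\ge1$, some $u$ with $\|u\|^2\lesssim K^{4+\kappa}\Lambda$ satisfies $|\langle u,\psi(x)\rangle-\partial_xD(s)|\lesssim K^{-\alpha}\Lambda$ for all $x$.

These claims suffice. Take $s$ and $\mu$ from Claim 3. Choose $K=T^{O(1)}$ so that the error in Claim 4 is at most half the lower bound in Claim 3. Represent $x$ and $c$ by
$$\big(\psi(x)/\sqrt\Lambda,\ w_0(x)/\Omega\big)\qquad\text{and}\qquad\big(\sqrt\Lambda\,u,\ \mu\Omega\big)/(\Lambda+\Omega),$$
reading $0/0$ as 0. Represent the easy concepts by $(0,1)$. All norms are $\preceq1$, and all signed inner products are $\succeq1$.

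*Proof of Claim 1.* Present $v'=v+\varepsilon y\in V_c$ repeatedly. For some $t\le M$ we must have $W(tv')\cdot v'>0$. Since $\nabla D(tv')\cdot v'\le D((t+1)v')$, this gives
$$\varepsilon\Omega<w_0\cdot v+D\big((t+1)v'\big).$$
By (5) and (6), the right side is $\preceq E(v)+\varepsilon^{1+\alpha}\Lambda$.

*Proof of Claim 2.* The adversary makes one update and then slowly undoes it. Let $s_1\in V_c$ satisfy $w_0\cdot s_1\le0$. Present $s_1$, and then present $v'=v-s_1/T\in V_c$ repeatedly.

The convex function $t\mapsto G(s_1+tv')$ must have positive derivative at some $t\le M$. So its value at $T/2$ is at most its value at $T$. This says
$$D\Big(\frac{s_1+Tv}2\Big)\le D(Tv)+\frac T2\,w_0\cdot v-\frac12\,w_0\cdot s_1\preceq E(v)+\Omega .$$
By (6), $D(s_1)\preceq E(v)+\Omega$ for every such $s_1$.

Since $c$ is not easy, some $x_0$ has $c(x_0)w_0(x_0)\le\nu\Omega/2$. Therefore $s_0=(1-\nu)c(x_0)e_{x_0}+\nu y/2$ is an admissible choice of $s_1$. For each $x$, so is at least one of $s_0\pm\nu e_x/2$. Applying (6) to the difference gives $D(e_x)\preceq E(v)+\Omega$.

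*Proof of Claim 3.* Substitute Claim 2 into Claim 1, and take $\varepsilon=T^{-O(1)}$ small enough to absorb the resulting multiple of $\Omega$. We obtain $\Lambda+\Omega\preceq E(v)$ throughout $(1-\nu)P_c$.

Let $s$ minimize the convex function $E$ on this set. Some subgradient $w=\nabla D(s)+\mu w_0$, with $\mu\in[0,1]$, satisfies $w\cdot v\ge w\cdot s$ on the set. Since $E(0)=0$, we also have $w\cdot s\ge E(s)$. Now take $v=(1-\nu)c(x)e_x$.

*Proof of Claim 4.* Put $\zeta_i=\phi_i\cdot s$. Then $\partial_xD(s)=\sum_if_i(\zeta_i)\phi_i(x)$, and $\sum_ig_i(\zeta_i)=D(s)\lesssim\Lambda$. For $j\in\mathbb Z$ let $\omega_{ij}=2^{-j}g_i(2^j)^{1/2}$, and set
$$\psi_{ij}(x)=\omega_{ij}\phi_i(x)\quad\text{if }2^j\le|\phi_i(x)|<2^{j+1},$$
$$u_{ij}=f_i(\zeta_i)/\omega_{ij}\quad\text{if }|\zeta_i|/K\le2^j\le K|\zeta_i|.$$
All other entries are zero. By (5), $\psi_{ij}(x)^2\lesssim g_i(\phi_i(x))$ and $u_{ij}^2\lesssim K^{3+\kappa}g_i(\zeta_i)$. For each $i$, the vector $\psi(x)$ has at most one nonzero entry and $u$ has $O(K)$. This proves the norm bounds.

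The inner product reproduces the term $f_i(\zeta_i)t$, where $t=\phi_i(x)$, except in two cases:

- If $|t|<2|\zeta_i|/K$, the term has absolute value $\lesssim g_i(\zeta_i)/K$.
- If $|\zeta_i|<|t|/K$, it has absolute value $\lesssim K^{-\alpha}tf_i(t)\lesssim K^{-\alpha}g_i(t)$.

Summing over $i$ bounds the error. □

## 6. The initial vector

We have allowed any initial vector, as GLS do in their Theorem 7.1(b), but their default is $\mathbf z=\mathbf 0$. For Weighted Majority this makes no difference, since $e^{b+t}=e^be^t$ turns initial values into multiplicities. For odd links it moves the dividing line. Let $r^0_f$ be defined like $r_f$, using only encodings in which every $b_i$ is 0.

**Theorem 6.1.** *Let $f$ be an odd link and let $\rho=\sup_{z>0}f(2z)/f(z)$.*

(a) *If $\rho=\infty$, then $r_f^0(C,\nu)=O\big(d/(1-2\nu)^2\big)$.*

(b) *If $\rho<\infty$, then $r_f^0(C,\nu)\ge\frac\nu3\,\gamma(C)^{-1/A}$ for some $A=A(\rho)>0$.*

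So Balanced Winnow remains universal when started at zero, while $\tanh$ is universal only when its initial vector may be chosen.

**Proof:** (a) Construct $H$ as in Section 4 for the class $C\cup(-C)$, whose dimension is at most $2d+1$. Then $H$ is even. Work on a large ball of states. Use levels $t_k=H(0)+k\varepsilon$ for $1\le k\le n$, where $t_n$ exceeds $H$ on this ball. Since $-\theta_j\le H(0)$, we have $\theta_j+t_k>0$.

Because $\rho=\infty$, the ratio $f(\lambda z)/f(z)$ is unbounded for every $\lambda>1$. So for any $\eta_k>0$ there is a positive multiple $F_{jk}$ of some $f(\sigma t)$, $\sigma>0$, with
$$|F_{jk}(t)|\le\eta_k\ \text{ for }|t|\le\theta_j+t_k,\qquad F_{jk}(\theta_j+t_{k+1})=1 .$$
As in Lemma 4.1, encodings started at zero approximate
$$\sum_ka_k\sum_jF_{jk}(h_j\cdot s)\,h_j .$$
Each term is a nonnegative multiple of the slope of an affine minorant of $H$ whose value at $s$ is $|h_j\cdot s|-\theta_j$. Choose the parameters in increasing order of $k$. First take $a_k\ge1$ so that the weights of all lower levels total at most $\varepsilon a_k/4$ on the ball. Then take $\eta_k=\varepsilon/(4Jna_k)$.

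Suppose $t_{k+1}\le H(s)<t_{k+2}$ with $k\ge1$. The total weight is at least $a_k$. Minorants of value below $H(s)-2\varepsilon$ receive at most $\varepsilon a_k/4$ from the levels below $k$, and at most $\varepsilon/4$ from the other levels. So $s$ is good, and (4) applies.

If instead $H(s)<t_2$, then $H(s+v)\le H(0)+2$. After $m$ updates we therefore have $\delta m\le\delta L/8+2+\delta m/2$, so $m\le L/4+4/\delta$.

(b) Use the notation of Section 5. Now $w_0=0$, $G=D$, and every $g_i$ is the same even function $g$. The estimates (5) hold with $\alpha=0$, and (6) still holds. Claim 4 gives nothing when $\alpha=0$, so we replace the gradient by a finite difference.

Fix $c$ and let $V'=(1-\nu)P_c+\frac\nu2B$. Since $1/T\le\nu/2$, the proof of Claim 2 gives $G\succeq\Lambda$ on $V'$. Hence, for some constant $a=a(\rho)\ge0$, every $s\in tV'$ with $1\le t\le M$ satisfies
$$W(s)\cdot s\ge G(s)\ge T^{-a}\Lambda,\qquad\|W(s)\|_\infty\le\max_{x,\pm}G(s\pm e_x)\le T^a\Lambda .$$
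Put $\eta=\nu/(4M)$, $\tau=\eta T^{-2a}/2$ and $p_x=c(x)e_x$. We claim that some $\bar s\in(M+1)B$ satisfies
$$G(\bar s+\tau p_x)-G(\bar s-\tau p_x)\ge2\tau^2T^a\Lambda\quad\text{for all }x.\tag{7}$$

Suppose not. Start with $s_0=0$ and any $x_0$. Given $s_t$ and $x_t$ with $t\le M$, let $\bar s=(1-\eta)s_t+(1-\nu)p_{x_t}$. Choose $x_{t+1}$ violating (7) at $\bar s$, and set $s_{t+1}=\bar s-\tau p_{x_{t+1}}$. The step $s_{t+1}-s_t$ lies in $V'$, and convexity gives $W(s_{t+1})\cdot p_{x_{t+1}}<\tau T^a\Lambda$. The first step is an update because $W(0)=0$. For $1\le t\le M$,
$$W(s_t)\cdot(s_{t+1}-s_t)\le(2\tau T^a-\eta T^{-a})\Lambda=0 .$$
This gives $M+1$ updates, a contradiction.

The left side of (7) equals $c(x)\sum_ik(\zeta_i,\xi_i)$, where
$$k(\zeta,\xi)=g(\zeta+\xi)-g(\zeta-\xi),\qquad\zeta_i=\phi_i\cdot\bar s,\qquad\xi_i=\tau\phi_i(x).$$
The function $k$ is symmetric, vanishes at $\xi=0$, and satisfies $|\partial_\xi k|\le2f(|\zeta|+|\xi|)$.

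Round each nonzero $\xi_i$ toward zero to a point $\hat\xi_i$ of the grid $\{\pm(1+1/K)^j:j\in\mathbb Z\}$. Then discard the terms in which $|\hat\xi_i|$ and $|\zeta_i|$ differ by a factor greater than $K$. By the properties of $k$, each operation changes a term by $\lesssim(g(\zeta_i)+g(\xi_i))/K$. The total error is $\preceq\Lambda/K$.

What remains is an inner product. The vector for $x$ has entry $g(\hat\xi_i)^{1/2}$ in coordinate $(i,\hat\xi_i)$. The vector for $c$ has entry $k(\zeta_i,\xi)/g(\xi)^{1/2}$ in coordinate $(i,\xi)$, for each of the $O(K^2)$ grid points with $|\xi|$ within a factor $K$ of $|\zeta_i|$. Their squared norms are at most $\Lambda$ and $\preceq K^{O(1)}\Lambda$, respectively. Taking $K=T^{O(1)}$ large enough gives $\gamma(C)\succeq1$. □

## 7. Related work

Kivinen, Warmuth and Auer (1997) separate Perceptron from Winnow on fixed features. Warmuth and Vishwanathan (2005) obtain an exponential separation for regression that holds under every kernel. Khardon, Roth and Servedio (2005) prove mistake lower bounds for Perceptron with Boolean kernels. These results compare particular algorithms. Ours classify all links, and they separate a constant from a power of the domain size.

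Limits on Euclidean margins were studied by Forster (2002) and by Ben-David, Eiron and Simon (2002). The spectral and counting techniques we use are familiar from that literature. Lines in a finite plane are a known example of a simple class that is hard in other models (Feldman & Xiao, 2015). A small margin alone does not force mistakes, as Theorem 2.1(a) shows. Theorem 2.2 identifies the links for which it does force updates on batches.

The criterion in Theorem 2.1 is the same as in the universal approximation theorem of Leshno, Lin, Pinkus and Schocken (1993). Our spanning argument uses their mollification step and the classical elimination of ridge functions by differentiation (Diaconis & Shahshahani, 1984). Abbe and Sandon (2020) similarly encode arbitrary learners in gradient descent on designed networks.

Srebro, Sridharan and Tewari (2011) show that mirror descent is nearly optimal when its potential may be designed for the problem. Our function $H$ comes from that line of work, through the relaxations of Rakhlin, Shamir and Sridharan (2012). Theorem 2.2 determines when one fixed coordinatewise rule is enough.

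Condition (1) is due to Beurling and Ahlfors (1956). The condition in Theorem 6.1 is the $\Delta_2$ condition, whose failure is associated with copies of $\ell_\infty$ in Orlicz spaces (Lindenstrauss & Tzafriri, 1977). Pisier (1979) relates uniformly convex lattices to Hilbert space by interpolation, and Proposition 5.1 is an explicit counterpart of that relation for $\ell_p$.

Andoni, Błasiok and Filtser (2023) find a similar dependence on $p$, and a similar role for $\ell_\infty$, in the communication cost of inner products. Ashlagi, Livni, Moran and Waknine (2026) show that some margin-learnable classes embed in no learnable Banach space. These works concern normed spaces and margins, whereas our lower bounds start from the behavior of an algorithm.

## 8. Future work

Our universal encodings are existence results. They may use very many features with very large values, and we make no claim of efficiency. It would be interesting to know how the classification changes when the number or the range of the features is limited.

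We have also not optimized the exponent $A(\rho)$. Proposition 5.1 gives the sharp conversion from $\ell_p$ gaps to Euclidean margins, but we do not know the sharp conversion from update counts.

## 9. Conclusion

A free choice of features removes most of the differences between quasi-additive algorithms, but two remain. A link attains the optimal mistake bound on every class exactly when it is not a polynomial. It learns every class from noisy batches in $O(d)$ updates exactly when it is not quasisymmetric. Although the $p$-norm Perceptrons approach Winnow as $p$ grows, each of them lies on Perceptron's side of this second division.
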